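\documentclass[a4paper,12pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand*{\remaend}{\hfill$\diamond$}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\Pm}{\mathbb{P}}
\newcommand*{\Em}{\mathbb{E}}
\newcommand*{\Pw}{\mathbf{P}}
\newcommand*{\Ew}{\mathbf{E}}
\newcommand*{\M}{\mathbf{M}}
\newcommand*{\n}{\mathbf{n}}
\newcommand*{\Jc}{\mathbb{I}}
\newcommand*{\GP}{\mathrm{GP}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\defined}{\triangleq}
\newcommand*{\eqd}{\stackrel{d}{=}}
\newcommand*{\step}[1]{\par\medskip\noindent\textit{#1}}

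\begin{document}

\title[GP Chains and Threshold Stability]{Generalized Pareto Chains\linebreak and Threshold Stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The generalized Pareto distributions are the only continuous laws that reproduce themselves when a threshold is raised, and the only continuous limit laws of excesses. We prove the corresponding statements for Markov dynamics. A stationary ergodic Markov sequence of sizes and waiting times whose exceedances over every threshold form a rescaled copy of itself must be a \emph{generalized Pareto chain}, an explicit concatenation of independent random walk paths. No mixing, minorization, smoothness or moment condition is assumed. These chains are also the only non-lattice limits of the exceedance kernels of stationary Markov sequences. Their positive interarrival times are either exactly exponential or have a power tail of index below one, and only the first case arises from time series. For stochastically monotone time series we determine the domains of attraction. Finally, we show that the autoregressive generalized Pareto (ARGP) processes are attracted to the chains with deterministic build-up.
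\end{abstract}

\maketitle

%--------------------------------------------------------------
\section{Introduction}
%--------------------------------------------------------------

\paragraph{\textit{Motivation: Threshold Invariance as a Dynamic Property.}}
The generalized Pareto distribution (GPD) owes its place in risk management to the theorem of \citet{BdH} and \citet{Pickands}. It is the only continuous limit law for excesses over high thresholds, and a GPD fitted at one threshold remains valid at all higher ones.

In their study of fund redemptions, \citet{DKRS} observe that no canonical dynamic counterpart of the GPD is known. They single out threshold invariance and stationarity as the leading features of their data, choose Markov dynamics for parsimony, and construct the ARGP process from the Pareto process of \citet{YAR}. They also report a difficulty: the model has memoryless interarrival times, whereas the data contain much longer gaps.

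Threshold invariance enters that construction only through the marginal law, and the dynamics of an ARGP process do change with the threshold. This leaves two questions. Which stationary Markov models are threshold invariant \emph{as processes}? And is memorylessness a property of one model, or is it forced?

\paragraph{\textit{Generalized Pareto Chains.}}
We answer both questions by a Markovian version of the Pickands--Balkema--de~Haan theorem. It concerns the whole sequence of successive excesses together with the times between them.
\begin{enumerate}
\item[(1)] \emph{Stable laws.} We find all stationary, ergodic, threshold-stable Markov sequences (Theorem~\ref{ThmMain}) and call them GP chains. If times are ignored, the GP chains with a given GPD marginal correspond one-to-one to the bivariate extreme value copulas other than the comonotone one.
\item[(2)] \emph{Limit laws.} GP chains are the only non-lattice limits of exceedance kernels (Theorem~\ref{ThmLimit}). For time series, the limiting interarrival times are zero within clusters and exponential between them (Corollary~\ref{CorTimes}).
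\item[(3)] \emph{Domains of attraction.} A stochastically monotone ergodic time series is attracted to a GP chain if and only if the copula of two consecutive values is attracted to the corresponding extreme value copula (Theorem~\ref{ThmDoA}).
\end{enumerate}
The main difficulty in (1) is that a Markov chain on the real line may be singular, or even deterministic, and so may carry information through an arbitrarily long stay at low levels. We show that threshold stability rules this out. A hitting probability has the same Dirichlet energy at every threshold, while the number of transitions that share this energy grows exponentially as the threshold is lowered. This forces the chain to regenerate between clusters.

\paragraph{\textit{Related Models.}}
The Pareto processes of \citet{FdH} and \citet{DR} describe a single extreme episode. So does the tail chain of \citet{Smith} and \citet{Perfekt}, the random walk that approximates a Markov chain for finitely many steps around an extreme value. \citet{RZa} show that one-step scaling limits of kernels are random walk kernels, and \citet{JS} describe the backward walk. Our clusters are these known walks, and Lemma~\ref{LemCluster} is a version of the usual anchoring formula for tail processes \citep{PS}.

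To pass from one episode to a sequence of episodes, earlier work assumes mixing or regeneration, usually along with an anticlustering condition; see \citet{Mori}, \citet{Hsing}, \citet{BS} and \citet{RZb}. Under mixing, \citet{FS} obtain exponential interarrival times with an atom at zero. Heavy-tailed waiting times that are independent of the sizes lead to Mittag-Leffler laws \citep{HNS,MMHF}, and \citet{HS} allow dependence within i.i.d.\ pairs of size and waiting time. In (1)--(3), independence of the clusters is a conclusion.

Our construction resembles the recurrent extensions of self-similar Markov processes \citep{Fitz,Rivero}. That theory postulates a single boundary point at which the process starts afresh. Here the existence of such a point is what has to be proved.

\paragraph{\textit{Organization of the Article.}}
Section~\ref{SecFeatures} formalizes the features we require. Section~\ref{SecProcesses} constructs the GP chains and proves that no other process has these features. Section~\ref{SecLimits} treats limits and interarrival times, and Section~\ref{SecDoA} domains of attraction. Section~\ref{SecARGP} returns to the ARGP process, and Section~\ref{SecConclusion} lists what remains open.

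%--------------------------------------------------------------
\section{Features of Exceedance Sequences}\label{SecFeatures}
%--------------------------------------------------------------

\paragraph{\textit{Event Sequences.}}
An \emph{event sequence} is a strictly stationary sequence $\{(X_k,W_k)\}_{k\in\Z}$. Here $X_k\in\R$ is the size of event $k$ and has a continuous cdf $F$, and $W_k\in[0,\infty)$ is the time between events $k-1$ and $k$. A time series is the case $W\equiv1$. To study sizes alone we put $W\equiv0$.

Let $F(u)<1$. On $\{X_0>u\}$ let $\dots<\tau_{-1}<\tau_0=0<\tau_1<\dots$ be the indices of the sizes above $u$; by Poincar\'e recurrence they all exist a.s. Under $P(\cdot\mid X_0>u)$ the \emph{exceedance sequence}
\[
X_k^u\defined X_{\tau_k}-u,\qquad W_k^u\defined\sum_{\tau_{k-1}<j\le\tau_k}W_j
\]
is again an event sequence. We use Kac's formula in the form
\begin{equation}\label{Kac}
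E\Bigl[\sum_{j=1}^{\tau_1}\psi(W_j);\,X_0>u\Bigr]\le E\psi(W_1)\qquad\text{for }\psi\ge0 .
\end{equation}
The features of interest are the following.
\begin{enumerate}
\item[\textsf{F1}] \emph{Ergodicity.}
\item[\textsf{F2}] \emph{Markov property.} The conditional law of $(W_1,X_1)$ given the past $\{(X_k,W_k)\}_{k\le0}$ depends only on $X_0$.
\item[\textsf{F3}] \emph{Threshold stability.} $X_0>0$, and for each $u>0$ with $F(u)<1$ there are $a,b>0$ such that $\{(X_k^u/a,W_k^u/b)\}\eqd\{(X_k,W_k)\}$.
\end{enumerate}
By the strong Markov property, \textsf{F2} passes to exceedance sequences.

\paragraph{\textit{The Exponential Scale.}}
Put $Y_k\defined-\log(1-F(X_k))$. Write $\pi(dy)\defined e^{-y}dy$ on $\R$, and let $\pi_+$ be its restriction to $(0,\infty)$. Then $Y_k\sim\pi_+$, and $X_k$ is a.s.\ an increasing function of $Y_k$. Under \textsf{F2} the law of $\{(Y_k,W_k)\}$ is determined by the operators
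\[
Q_\lambda g(y)\defined E\bigl[e^{-\lambda W_1}g(Y_1)\mid Y_0=y\bigr],\qquad\lambda>0 .
\]
The sequence is \emph{non-lattice} if there is no $d\ge0$ with $Y_1-Y_0\in d\Z$ a.s. Ergodic sequences are non-lattice, since otherwise $Y_0$ modulo $d$ would be a non-constant invariant variable. We write $G_{\xi,\sigma}(x)=1-(1+\xi x/\sigma)_+^{-1/\xi}$, $x\ge0$, for the GPD, with the usual limit at $\xi=0$.

\begin{lemma}\label{LemScale}
\begin{enumerate}
\item[(a)] If event sequences with marginal $\pi_+$ converge in finite-dimensional distributions and $v_n\to v\ge0$, then their exceedance sequences over $v_n$ converge to that of the limit over $v$.
\item[(b)] \textsf{F3} holds if and only if $F$ is a GPD and, for some $\kappa\in\R$,
\begin{equation}\label{stable}
\{(Y_k^v,e^{-\kappa v}W_k^v)\}\eqd\{(Y_k,W_k)\}\qquad\text{for all }v>0 .
\end{equation}
The exponent $\kappa$ is unique unless $W\equiv0$, in which case we set $\kappa=1$.
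\end{enumerate}
\end{lemma}
\begin{proof}
(a) In the limit, a.s.\ no size equals $v$, and all $\tau_k$ are finite on $\{Y_0>v\}$. So the continuous mapping theorem applies.

(b) Under \textsf{F3}, the continuous law $F$ is a limit of its own rescaled excess laws, hence a GPD by the Pickands--Balkema--de~Haan theorem. With $v=-\log(1-F(u))$, the identity $1-F(u+ax)=(1-F(u))(1-F(x))$ shows that $X_k^u/a$ becomes $Y_k^v$ on the exponential scale. If $W\not\equiv0$, the factor $b=b(v)$ is unique. It satisfies $b(v+v')=b(v)b(v')$, and it is continuous by (a) and convergence of types. Thus $b(v)=e^{\kappa v}$. The converse follows by reversing the transformation.
\end{proof}

%--------------------------------------------------------------
\section{Processes with These Features}\label{SecProcesses}
%--------------------------------------------------------------

\subsection{The GP Chain}\label{SecGP}

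\paragraph{\textit{Transition Measures.}}
Fix $\kappa\in\R$. Let $\Lambda_v$ be the map that adds $v$ to all sizes and multiplies all times by $e^{\kappa v}$. A \emph{transition} is a triple $(y,w,z)$ with $y,z\in[-\infty,\infty)$, $y\vee z>-\infty$ and $w\in[0,\infty)$. It is a move from size $y$ to size $z$ that takes time $w$. A \emph{transition measure} is a measure $\Pi$ on transitions with
\begin{equation}\label{Pi}
\Pi(\Lambda_vB)=e^{-v}\Pi(B),\qquad\Pi(y>0)=\Pi(z>0)=1,\qquad\Pi(y\ne z)>0 .
\end{equation}
If $\Pi(w>0)=0$, then in the coordinates $(e^y,e^z)$ these are exactly the exponent measures of the non-comonotone bivariate extreme value copulas.

By homogeneity, $\Pi$ is described on $\{y>-\infty\}$ by drawing $y$ from $\pi$ and setting $(w,z)=(e^{\kappa y}D,\,y+\Delta)$, where the \emph{step} $(\Delta,D)$ is independent of $y$ and $\Delta=-\infty$ is allowed. In the same way, $\Pi$ defines a backward step on $\{z>-\infty\}$.

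Under $\Pw_y$ let $\{(S_k,V_k)\}_{k\in\Z}$ be the path with $S_0=y$ that is generated by independent forward and backward steps. Here $V_k$ is the time between $S_{k-1}$ and $S_k$. The state $-\infty$ is absorbing in both directions, and no further time passes there. We have
\[
Ee^{\Delta}=\Pi(y>-\infty,\,z>0)\le1 .
\]
Moreover $P(\Delta\ne0)>0$: otherwise equality holds here, so $\Pi(y=-\infty)=0$ and $\Pi(y\neq z)=0$. Hence the supermartingale $e^{S_k}$ can only converge to $0$. Together with the same argument for the backward walk, this gives
\begin{equation}\label{transient}
S_k\to-\infty\quad\text{a.s.\ as }|k|\to\infty .
\end{equation}

\paragraph{\textit{Clusters.}}
Let $S^*\defined\max_kS_k$, let $J$ be the first index at which it is attained, and let $\zeta\defined\sum_kV_k$. Put $\M\defined\int_\R\Pw_y\,\pi(dy)$, and let the \emph{cluster measure} $\n$ be the restriction of $\M$ to $\{J=0\}$. We write $\Theta$ for the shift of sequences.

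\begin{lemma}\label{LemCluster}
For measurable $\Phi\ge0$ and $\varphi\ge0$,
\begin{equation}\label{Campbell}
\n\Bigl[\sum_{k:\,S_k>-\infty}\Phi\circ\Theta^k\Bigr]=\M[\Phi],\qquad
\n\Bigl[\sum_k\varphi(S_{k-1},V_k,S_k)\Bigr]=\int\varphi\,d\Pi,
\end{equation}
where the second sum runs over the transitions of the path. Moreover $\theta\defined\n(S^*>0)\in(0,1]$. If $\int(1\wedge w)\,d\Pi<\infty$, then $\n[1\wedge\zeta]<\infty$, and $\zeta<\infty$ almost everywhere under $\n$ and under each $\Pw_y$.
\end{lemma}
\begin{proof}
On $\{S_1>-\infty\}$, the measure $\M$ is obtained by drawing $(S_0,V_1,S_1)$ from the restriction of $\Pi$ to finite $y,z$ and attaching a backward and a forward walk. On $\{S_{-1}>-\infty\}$ the same description holds for $(S_{-1},V_0,S_0)$. By induction, $\M[\Phi\circ\Theta^k;S_k>-\infty]=\M[\Phi;S_{-k}>-\infty]$ for all $k\in\Z$. So the first expression in \eqref{Campbell} equals $\sum_k\M[\Phi;J=-k]=\M[\Phi]$. The second identity follows by applying the first to the transitions that leave a finite state and to those that enter from $-\infty$.

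By scaling, $\Pw_y(J=0)$ does not depend on $y$ and equals $\theta$. If it were $0$, then $\n=0$ and hence $\M=0$, which is false. The last assertion follows from \eqref{Campbell} with $\varphi=1\wedge w$, and from scaling.
\end{proof}

\paragraph{\textit{Dynamics and Definition of the GP Chain.}}
Let $T\defined\inf\{k\ge1:S_k>0\}$ and $A_k\defined V_1+\dots+V_k$. For $y\in[-\infty,\infty)$ put
\[
R_\lambda g(y)\defined\Ew_y\bigl[e^{-\lambda A_T}g(S_T);\,T<\infty\bigr],\qquad
q_\lambda(y)\defined\Ew_y\bigl[e^{-\lambda A_\infty};\,T=\infty\bigr],
\]
and define $\hat R_\lambda,\hat q_\lambda$ in the same way for the backward walk. A cluster with $S^*>0$ has one first and one last positive state. Hence \eqref{Campbell} gives
\begin{equation}\label{theta}
\int q_0\,d\pi_+=\int\hat q_0\,d\pi_+=\theta,\qquad
\pi_+R_0+\theta\nu=\pi_+,
\end{equation}
where $\nu(dz)\defined\theta^{-1}\hat q_0(z)\,\pi_+(dz)$.

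\begin{definition}[GP Chain]\label{DefGP}
A triple $(\alpha,\Pi,c)$ is \emph{admissible} if $\alpha\in(0,1]$, $c\ge0$, and $\Pi$ is a transition measure for $\kappa=1/\alpha$ with $\int(1\wedge w)\,d\Pi<\infty$. If $c=0$ and $\Pi(w>0)=0$, we require $\alpha=1$. The \emph{generalized Pareto chain} $\GP(\alpha,\Pi,c)$ is the Markov event sequence with marginal $\pi_+$ and
\begin{equation}\label{kernel}
Q_\lambda g(y)=R_\lambda g(y)+q_\lambda(y)\,\frac{\int g\,\hat q_\lambda\,d\pi_+}{\theta+\Psi(\lambda)},
\end{equation}
where $\Psi(\lambda)\defined c\lambda^\alpha+\n[1-e^{-\lambda\zeta};\,S^*\le0]$. Its version with marginal $G_{\xi,\sigma}$ has the sizes $X_k=\sigma(e^{\xi Y_k}-1)/\xi$.
\end{definition}

In words, the chain follows the walk from one positive state to the next. When the walk has no positive state left, the chain waits and restarts from $\nu$. Since $\Pi(w>t)=t^{-\alpha}\Pi(w>1)$, the integrability condition means $\Pi(w>1)<\infty$ if $\alpha<1$, and $\Pi(w>0)=0$ if $\alpha=1$.

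\begin{proposition}\label{PropExist}
For each admissible triple, $\GP(\alpha,\Pi,c)$ exists and has the features \textsf{F1}--\textsf{F3}, with $\kappa=1/\alpha$.
\end{proposition}
\begin{proof}
Let $\{(t_i,\omega_i)\}$ be a Poisson process with intensity $dt\otimes\n$, $t>0$, and let $Z$ be an independent subordinator with Laplace exponent $c\lambda^\alpha$. The events are the finite states of the paths $\omega_i$, ordered first by $t_i$ and then by their position in the path. The time between two events is the sum of all $V$'s between them plus the increment of $Z$. We list the events of positive size.

Clusters with $S^*>0$ are i.i.d.\ and arrive at rate $\theta$. By \eqref{Campbell}, such a cluster seen from its first positive state has the law
\[
\theta^{-1}\M(\,\cdot\,;\ S_0>0,\ S_k\le0\text{ for all }k<0).
\]
So this state and the duration of the path before it have the joint transform $\theta^{-1}\int g\hat q_\lambda\,d\pi_+$, and from this state on the path is the forward walk. Between two such clusters, $Z$ and the other clusters contribute a subordinator with exponent $\Psi$, run for an independent exponential time of rate $\theta$. This contribution has the transform $\theta/(\theta+\Psi(\lambda))$. By the strong Markov property of the walk, the listed events therefore form a Markov sequence with the kernel \eqref{kernel}.

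By \eqref{theta}, $\pi_+$ is invariant. From every state a restart with law $\nu$ occurs a.s., so bounded harmonic functions are constant and the stationary chain is ergodic.

The map $(t,\omega)\mapsto(e^vt,\Lambda_v\omega)$ preserves $dt\otimes\n$, and $\{Z_{e^vt}\}\eqd\{e^{\kappa v}Z_t\}$. Hence the events above $v$ form a Markov sequence whose kernel is the image of \eqref{kernel} under $\Lambda_v$. They also move according to the exceedance kernel of \eqref{kernel} over $v$. The two kernels agree $\pi$-a.e.\ on $(v,\infty)$, because by \eqref{Campbell} the occupation measure of these events dominates $\pi$ there. This proves \eqref{stable}.
\end{proof}

\subsection{There Are No Other Processes}

\begin{theorem}[Threshold-Stable Markov Sequences]\label{ThmMain}
For an event sequence with the features \textsf{F2} and \textsf{F3}, the following are equivalent:
\begin{enumerate}
\item[(a)] it is ergodic;
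\item[(b)] it is non-lattice;
\item[(c)] it is $\GP(\alpha,\Pi,c)$ with marginal $G_{\xi,\sigma}$, for some $\xi\in\R$, $\sigma>0$ and some admissible triple.
\end{enumerate}
The triple is unique, and every admissible triple occurs.
\end{theorem}

\begin{proof}
We have seen that (c) implies (a) and that (a) implies (b). Assume (b) and \eqref{stable}, where for now $\kappa$ is any real number.

For $u\in\R$ let $\Pm_u$ be $e^{-u}$ times the law of $\Lambda_u\{(Y_k,W_k)\}$, and let $\Em_u$ be the corresponding integral. This is a stationary Markov measure whose size marginal is $\pi$ on $(u,\infty)$. Property \eqref{stable} now reads as follows: for $u<v$, restricting $\Pm_u$ to $\{Y_0>v\}$ and deleting the events of size at most $v$ yields $\Pm_v$.

\step{Step 1: The transition measure.}
Fix $v$. The restrictions of $\Pm_u$, $u\le v$, to $\{Y_0>v\}$ all have mass $e^{-v}$ and are consistent under deletion. By Kolmogorov's extension theorem we may realize them on one space. As $u$ decreases, $Y_0$ stays fixed and $W_1$ decreases. The size $Y_1$ either stays fixed or is replaced by a size not exceeding the previous threshold. So $(Y_0,W_1,Y_1)$ converges pointwise as $u\to-\infty$, where $Y_1$ may tend to $-\infty$. The laws of these limits are consistent in $v$ and define a measure on $\{y>-\infty\}$.

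The same argument on $\{Y_1>v\}$, with $Y_1$ staying fixed, gives a measure on $\{z>-\infty\}$. Both are limits of the same laws, so they agree where $y$ and $z$ are finite. Together they define a measure $\Pi$ on transitions. The laws of $(Y_0,W_1,Y_1)$ under $\Pm_u$ converge weakly to $\Pi$ on each of the sets $\{y>v\}$, $\{z>v\}$ and $\{y\vee z>v\}$. Since $Y_1$ is fixed in the second coupling, we also have
\begin{equation}\label{borel}
\Em_u[(1-e^{-\lambda W_1})\psi(Y_1);\,Y_1>v]\to\int_{z>v}(1-e^{-\lambda w})\psi(z)\,d\Pi
\end{equation}
for every bounded Borel function $\psi$.

The first two conditions in \eqref{Pi} are inherited from the measures $\Pm_u$. In the first coupling with $v=0$, the limit of $Y_1$ can equal $Y_0$ only if $Y_1$ was never replaced. Hence $\Pi(y\ne z)\ge P(Y_1\ne Y_0)>0$. Thus $\Pi$ is a transition measure, and the walk of Section~\ref{SecGP} is available.

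\step{Step 2: Loss of memory at low levels.}
Fix $\lambda>0$ and a Borel function $g:(0,\infty)\to[0,1]$. Let $\tau\defined\inf\{k\ge0:Y_k>0\}$. By consistency there is a single Borel function $h:\R\to[0,1]$ such that, for every $u\le0$,
\[
h(y)=\Em_u\bigl[e^{-\lambda(W_1+\dots+W_\tau)}g(Y_\tau)\,\Jc(\tau<\infty)\mid Y_0=y\bigr]\quad\text{for a.e.\ }y>u .
\]
We take $h=g$ on $(0,\infty)$. Put $f\defined g-Q_\lambda g$ on $(0,\infty)$ and $f\defined0$ elsewhere. The Markov property gives, for every $u\le0$,
\begin{equation}\label{poisson}
\Em_u\bigl[e^{-\lambda W_1}h(Y_1)\mid Y_0=y\bigr]=h(y)-f(y)\quad\text{for a.e.\ }y>u .
\end{equation}
Multiply by $h(y)$ and integrate. As $h\ge0$ and $\Pm_u$ is stationary,
\[
\tfrac12\,\Em_u\bigl[(h(Y_1)-h(Y_0))^2\bigr]\le\Em_u\bigl[h(Y_0)^2-e^{-\lambda W_1}h(Y_0)h(Y_1)\bigr]=\int fh\,d\pi\le1 .
\]
The mass of $\Pm_u$ is $e^{-u}$. So for the original sequence
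\[
E\,|h(u+Y_1)-h(u+Y_0)|\le\sqrt2\,e^{u/2},
\]
which is integrable over $u<0$. By Fubini's theorem, $Y_1-Y_0$ lies a.s.\ in
\[
\mathcal G\defined\Bigl\{s\in\R:\int_{-\infty}^0|h(y+s)-h(y)|\,dy<\infty\Bigr\}.
\]
Since $h$ is bounded, $\mathcal G$ is a subgroup of $\R$. By (b) it is dense.

Choose $s_0\in\mathcal G$ with $s_0>0$. The functions $h(\cdot-ns_0)$ have summable increments in $L^1$ of every bounded interval, so they converge in $L^1_{\rm loc}$. Every $s\in\mathcal G$ is a period of the limit, which is therefore a.e.\ equal to a constant $\ell\in[0,1]$. It follows that
\begin{equation}\label{forget}
\eps(N)\defined\sup_{x\le-N}\int_{x-1}^x|h(y)-\ell|\,dy\to0\qquad\text{as }N\to\infty .
\end{equation}
Set $h(-\infty)\defined\ell$. Then $x\mapsto h(\cdot+x)$ is continuous from $[-\infty,\infty)$ to $L^1_{\rm loc}(\R)$.

\step{Step 3: The walk.}
Substitute $u=y-s$ in \eqref{poisson}. By Fubini's theorem the resulting identity holds for a.e.\ $(y,s)$ with $s>y\vee0$. Integrate it against $e^{r-s}ds$ on $(r,\infty)$, where $r>0$. For a.e.\ $y<r$ we get
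\[
h(y)-f(y)=E\bigl[\exp(-\lambda e^{\kappa y}e^{-\kappa Y_0}W_1)\,h(y+Y_1-Y_0)\mid Y_0>r\bigr].
\]
The law of $(Y_1-Y_0,e^{-\kappa Y_0}W_1)$ given $Y_0>r$ is its law under $\Pm_{-r}$ on $\{Y_0>0\}$. By Step~1 it converges to the law of $(\Delta,D)$ as $r\to\infty$. For a bounded interval $I$, the function
\[
(x,w)\mapsto\int_I\exp(-\lambda e^{\kappa y}w)\,h(y+x)\,dy
\]
is bounded and continuous on $[-\infty,\infty)\times[0,\infty)$, by Step~2. Hence
\[
h(y)-f(y)=\Ew_y\bigl[e^{-\lambda V_1}h(S_1)\bigr]\quad\text{for a.e.\ }y\in\R ,
\]
and this is trivially true at $y=-\infty$. For a.e.\ starting point the walk avoids any given Lebesgue null set, so we may iterate:
\[
h(y)-f(y)=\Ew_y\bigl[e^{-\lambda A_T}g(S_T);\,T\le n\bigr]+\Ew_y\bigl[e^{-\lambda A_n}h(S_n);\,T>n\bigr].
\]
By \eqref{transient} and \eqref{forget}, $\int_I\Ew_y|h(S_n)-\ell|\,dy=\Ew_0\int_I|h(y+S_n)-\ell|\,dy\to0$. Therefore, almost everywhere,
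\begin{equation}\label{rankone}
Q_\lambda g=R_\lambda g+\ell q_\lambda\ \text{ on }(0,\infty),\qquad h=R_\lambda g+\ell q_\lambda\ \text{ on }(-\infty,0].
\end{equation}
The second identity also holds at $-\infty$.

\step{Step 4: The clock.}
Put $C_u(\lambda)\defined\Em_u[1-e^{-\lambda W_1}]=e^{-u}E[1-\exp(-\lambda e^{\kappa u}W_1)]$. The function $1-e^{-\lambda w}$ is subadditive in $w$. So by \eqref{Kac}, $C_u(\lambda)$ increases to a limit $C(\lambda)\le\infty$ as $u\downarrow-\infty$. We shall also use the concavity bounds
\begin{equation}\label{concave}
(1\wedge a)(1-e^{-x})\le1-e^{-ax}\le(1\vee a)(1-e^{-x}),\qquad a,x\ge0 .
\end{equation}
Integrating \eqref{poisson} and using stationarity, we find for all $u\le0$
\begin{equation}\label{flux}
\int f\,d\pi=\ell\,C_u(\lambda)+\Em_u\bigl[(1-e^{-\lambda W_1})(h(Y_1)-\ell)\bigr].
\end{equation}
Since \eqref{forget} controls $h$ only in the mean, we average over $u\in[U-1,U]$, where $U\le0$. For such $u$ and $K\defined e^{1+|\kappa|}$, \eqref{concave} gives
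\[
e^{-u}\bigl(1-\exp(-\lambda e^{\kappa u}w)\bigr)\le Ke^{-U}\bigl(1-\exp(-\lambda e^{\kappa U}w)\bigr).
\]
Also $\int_{U-1}^U|h(u+x)-\ell|\,\Jc(u+x\le-N)\,du\le\eps(N)$ for every $x$. Thus
\begin{equation}\label{low}
\int_{U-1}^U\Em_u\bigl[(1-e^{-\lambda W_1})\,|h(Y_1)-\ell|;\ Y_1\le-N\bigr]\,du\le K\,C_U(\lambda)\,\eps(N).
\end{equation}
The set $\{Y_1>-N\}$ has mass at most $e^N$. So \eqref{flux} and \eqref{low} yield
\[
\ell\,C_U(\lambda)\le1+e^N+K\,C_U(\lambda)\,\eps(N).
\]

Suppose that $C(\lambda)=\infty$ for one, and hence by \eqref{concave} for all, $\lambda>0$. Letting $U\to-\infty$ and then $N\to\infty$ gives $\ell=0$. With $g=1$ in \eqref{rankone} we get $Q_\lambda1(y)\le\Pw_y(T<\infty)$, and $\lambda\downarrow0$ shows that $\Pw_y(T<\infty)=1$ for a.e.\ $y>0$. The walk started from $\pi_+$ would then be positive infinitely often, contradicting \eqref{transient}. So $C(\lambda)<\infty$.

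By \eqref{concave}, $C_u(\lambda)\ge e^{-u}(1\wedge e^{\kappa u})C_0(\lambda)$. If $W\not\equiv0$, finiteness of $C(\lambda)$ forces $\kappa\ge1$. If $W\equiv0$, then $\kappa=1$ by convention. Put $\alpha\defined1/\kappa\in(0,1]$. Weak convergence on the sets $\{y\vee z>v\}$ gives $\int(1-e^{-\lambda w})\,d\Pi\le C(\lambda)$. Both sides are multiples of $\lambda^\alpha$, by \eqref{Pi} and because $C_u(e^{\kappa v}\lambda)=e^vC_{u+v}(\lambda)$. Hence there is $c\ge0$ with
\begin{equation}\label{clock}
C(\lambda)=c\lambda^\alpha+\int(1-e^{-\lambda w})\,d\Pi ,
\end{equation}
and $(\alpha,\Pi,c)$ is admissible. Now average \eqref{flux} again. Use \eqref{borel} on $\{Y_1>-N\}$ and \eqref{low} on its complement, and let $U\to-\infty$ and then $N\to\infty$. With \eqref{clock} we obtain
\begin{equation}\label{balance}
\int(g-Q_\lambda g)\,d\pi_+=\ell\,c\lambda^\alpha+\int(1-e^{-\lambda w})\,h(z)\,d\Pi .
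\end{equation}

\step{Step 5: The restart.}
By \eqref{rankone}, $h=h^0+\ell h^1$, where $(h^0,h^1)$ equals $(g,0)$ on $(0,\infty)$ and $(R_\lambda g,q_\lambda)$ on $[-\infty,0]$. Lebesgue null sets do not matter in \eqref{balance}, because the $z$-marginal of $\Pi$ on $\R$ is $\pi$. With $I_i\defined\int(1-e^{-\lambda w})h^i(z)\,d\Pi$, equation \eqref{balance} becomes
\begin{equation}\label{linear}
\int(g-R_\lambda g)\,d\pi_+-I_0=\ell\Bigl(c\lambda^\alpha+\int q_\lambda\,d\pi_++I_1\Bigr).
\end{equation}
We evaluate both sides with \eqref{Campbell}. The positive states cut a cluster into stretches. Let $\zeta_j$ be the duration of the stretch that ends at the positive state $S_j$. Let $\zeta'$ be the duration after the last positive state, with $\zeta'=\zeta$ if $S^*\le0$. Within one stretch, the sum $\sum_k(1-e^{-\lambda V_k})\exp(-\lambda\sum_{i>k}V_i)$ telescopes to $1-\exp(-\lambda\sum_kV_k)$. Therefore
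\[
I_0=\n\Bigl[\sum_{j:\,S_j>0}g(S_j)(1-e^{-\lambda\zeta_j})\Bigr],\qquad I_1=\n\bigl[1-e^{-\lambda\zeta'}\bigr].
\]
Similarly, if $j_1$ is the first index with $S_j>0$,
\begin{gather*}
\int g\,d\pi_+=\n\Bigl[\sum_{j:\,S_j>0}g(S_j)\Bigr],\qquad
\int R_\lambda g\,d\pi_+=\n\Bigl[\sum_{j>j_1:\,S_j>0}g(S_j)e^{-\lambda\zeta_j}\Bigr],\\
\int q_\lambda\,d\pi_+=\n\bigl[e^{-\lambda\zeta'};\,S^*>0\bigr].
\end{gather*}
So the left side of \eqref{linear} equals $\n[g(S_{j_1})e^{-\lambda\zeta_{j_1}};S^*>0]=\int g\hat q_\lambda\,d\pi_+$, and the right side equals $\ell\,(\theta+\Psi(\lambda))$. Inserting this value of $\ell$ into \eqref{rankone} gives \eqref{kernel}. This proves (c).

\step{Step 6: Uniqueness.}
The law of $\GP(\alpha,\Pi,c)$ determines $\alpha$ through \eqref{stable}. We check that Step~1, applied to this chain, returns $\Pi$. Under $\Pm_u$, the move from $y$ is the first step of the walk if this step ends above $u$. If the step leads to $-\infty$, it is followed by a restart of size $u+O_P(1)$ and duration $O_P(e^{\kappa u})$. Letting $u\to-\infty$ recovers $\Pi$ on $\{y>-\infty\}$. By \eqref{Campbell}, $\hat R_\lambda$ is the adjoint of $R_\lambda$ in $L^2(\pi_+)$. So the reversed chain has the kernel \eqref{kernel} with the two walks exchanged, and we recover $\Pi$ on $\{z>-\infty\}$ as well. Finally, $c$ can be read off from \eqref{kernel}.
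\end{proof}

\begin{remark}
The Markov property cannot be dropped. Take a Poisson process on $\R^2$ with intensity $\frac12dt\,\pi(dy)$, and give each point $(t,y)$ a twin $(t+e^y,y)$. Under the Palm measure, the points with $y>0$ form an event sequence with \textsf{F1}, \textsf{F3} and $\kappa=1$. Here $W_1>0$ a.s., but $P(Y_1=Y_0)>0$. By Corollary~\ref{CorTimes}(a) below, no GP chain behaves like this.\remaend
\end{remark}

%--------------------------------------------------------------
\section{Limits and Interarrival Times}\label{SecLimits}
%--------------------------------------------------------------

We now drop \textsf{F1} and \textsf{F3} and let the threshold tend to infinity on the exponential scale.

\begin{definition}[Attraction]\label{DefAttr}
Consider a Markov event sequence and constants $b(u)>0$. Let $Q^u_\lambda$ be the operators of $\{(Y_k^u,W_k^u/b(u))\}$. The sequence is \emph{attracted} to a probability kernel from $(0,\infty)$ to $[0,\infty)\times(0,\infty)$, with operators $Q^*_\lambda$, if
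\[
Q_\lambda^ug\to Q^*_\lambda g\quad\text{in }L^1(\pi_+)\text{ as }u\to\infty
\]
for all $\lambda\ge0$ and all bounded continuous $g$.
\end{definition}

It suffices that the conditional law of $(W_1^u/b(u),Y_1^u)$ given $Y_0^u=y$ converges weakly for a.e.\ $y$. The case $\lambda=0$ shows that $\pi_+$ is invariant for the limit kernel, which thus defines a Markov event sequence $\{(Y_k^*,W_k^*)\}$. All operators involved are contractions of $L^1(\pi_+)$. Hence the convergence extends to all bounded Borel functions and to products of operators. In particular, the finite-dimensional distributions converge.

\begin{theorem}[Limits of Exceedance Sequences]\label{ThmLimit}
If a Markov event sequence is attracted to a non-lattice limit, then the limit is a GP chain $\GP(\alpha,\Pi,c)$. Every GP chain arises in this way. Moreover:
\begin{enumerate}
\item[(a)] If $W^*\not\equiv0$, then $b(u+v)/b(u)\to e^{v/\alpha}$ for all $v>0$.
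\item[(b)] If $EW_1<\infty$, in particular for every time series, then $\alpha=1$.
\item[(c)] If $X_0^x/a(x)$ converges in law to $G_{\xi,1}$ as $x$ tends to the right endpoint of $F$, then $\{X_k^x/a(x)\}$ converges, jointly with the rescaled times, to the version of the limit with marginal $G_{\xi,1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $v>0$. Thresholding at $u$ and then at $v$ is the same as thresholding at $u+v$. By Lemma~\ref{LemScale}(a),
\[
\{(Y_k^{u+v},W_k^{u+v}/b(u))\}\Rightarrow\{(Y_k^{*v},W_k^{*v})\},
\]
while the same sequence normalized by $b(u+v)$ converges to $\{(Y_k^*,W_k^*)\}$. So the sizes $\{Y_k^*\}$ alone are threshold-stable. By Theorem~\ref{ThmMain} they form a GP chain and are ergodic. This settles the case $W^*\equiv0$.

Otherwise $W^{*v}\not\equiv0$, because by ergodicity every waiting time lies between two exceedances of $v$. By convergence of types, $b(u+v)/b(u)$ has a limit in $(0,\infty)$, and the limit sequence has the feature \textsf{F3}. Theorem~\ref{ThmMain} now gives the first claim and (a). Every GP chain is attracted to itself.

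For (b) we may assume $W^*\not\equiv0$. By \eqref{Kac}, $W_1^u$ has mean at most $e^uEW_1$, so $b(u)=O(e^u)$. By (a), $b(n)^{1/n}\to e^{1/\alpha}$. Hence $\alpha\ge1$.

For (c), put $u=-\log(1-F(x))$. Then $X_k^x/a(x)$ is its own quantile function evaluated at $1-\exp(-Y_k^u)$, and these quantile functions converge locally uniformly to $G_{\xi,1}^{-1}$.
\end{proof}

\begin{corollary}[Distribution of Interarrival Times]\label{CorTimes}
Consider a chain $\GP(\alpha,\Pi,c)$ with $W\not\equiv0$.
\begin{enumerate}
\item[(a)] If $\alpha=1$, then $P(W_1>t)=\theta e^{-\theta t/c}$ for $t\ge0$. Given $W_1>0$, the variables $Y_0$, $W_1$ and $Y_1$ are independent.
\item[(b)] If $\alpha<1$, then
\[
P(W_1>t)\sim\Bigl(\Pi(w>1)+\frac{c}{\Gamma(1-\alpha)}\Bigr)t^{-\alpha}\qquad\text{as }t\to\infty .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
If $\alpha=1$, then $\Pi(w>0)=0$ and $c>0$, and \eqref{kernel} reads
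\begin{equation}\label{kernel1}
Q_\lambda g=R_0g+q_0\,\frac{\theta}{\theta+c\lambda}\int g\,d\nu .
\end{equation}
This is (a). If $\alpha<1$, the definition of $C$ and \eqref{clock} give
\[
\lambda^{-\alpha}E[1-e^{-\lambda W_1}]\to C(1)=c+\Gamma(1-\alpha)\,\Pi(w>1)\qquad\text{as }\lambda\downarrow0 .
\]
Karamata's Tauberian theorem yields (b).
\end{proof}

In particular, lognormal laws, non-exponential Weibull laws and Pareto laws with finite mean never occur as interarrival laws of GP chains. If $\alpha<1$ and $\Pi(w>0)=0$, then \eqref{kernel1} holds with $c\lambda^\alpha$ in place of $c\lambda$, and we recover the Mittag-Leffler mixtures of \citet{MMHF}. The remaining chains let the length of a gap depend on the excesses at its two ends.

%--------------------------------------------------------------
\section{Domains of Attraction}\label{SecDoA}
%--------------------------------------------------------------

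Let $\{Y_t\}$ be a stationary Markov time series with marginal $\pi_+$, and write $P_y$ for its law started at $y$. It is \emph{stochastically monotone} if $P_y(Y_1>z)$ is nondecreasing in $y$ for each $z$. This property does not depend on the marginal scale. It holds for every recursion with i.i.d.\ innovations that is nondecreasing in the previous value.

\begin{theorem}\label{ThmDoA}
Let $\{Y_t\}$ be ergodic and stochastically monotone, and let $\Pi$ be a transition measure with $\Pi(w>0)=0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $e^uP(Y_0>u+x_0,\,Y_1>u+x_1)\to\Pi(y>x_0,\,z>x_1)$ as $u\to\infty$, for all $x_0,x_1\in\R$;
\item[(b)] the sizes alone are attracted to $\GP(1,\Pi,0)$;
\item[(c)] the time series is attracted to $\GP(1,\Pi,1)$, with $b(u)=e^u$.
\end{enumerate}
In this case $P(\max_{1\le t\le se^u}Y_t\le u)\to e^{-\theta s}$ for all $s>0$, so $\theta$ is the extremal index.
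\end{theorem}

The proof uses an observation of \citet{Eagleson} and the relation between hitting and return times of \citet{HLV}. A similar combination is used for dynamical systems by \citet{Zwei}.

\begin{proof}
Clearly (c) implies (b). Put $\tau(u)\defined\inf\{t\ge1:Y_t>u\}$. For $y,\delta>0$, $x\in\R$ and $t\ge0$, monotonicity and stationarity give
\begin{equation}\label{apriori}
\begin{aligned}
P_y(Y_t>x)&\le P(Y_t>x\mid Y_0>y)\le e^{y-x},\\
P_y(Y_t<\delta)&\le P(Y_t<\delta\mid Y_0\le y)\le\delta/(1-e^{-y}).
\end{aligned}
\end{equation}
Under (b), apply Steps~1 and~6 in the proof of Theorem~\ref{ThmMain} to the limit chain. This shows that for $x\in\R$ and every interval $I$ that is bounded below,
\begin{equation}\label{double}
\lim_{v\to-\infty}\lim_{u\to\infty}e^uP\bigl(Y_0\in u+I,\ Y_{\tau(u+v)}>u+x\bigr)=\Pi(y\in I,\,z>x).
\end{equation}

\step{Step 1: Each of (a) and (b) implies a drift condition.}
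Under either assumption,
\[
\limsup_{u\to\infty}e^uP(u<Y_0\le u+\eps,\,Y_1>u+x)\le\Pi(0<y\le\eps,\,z>x).
\]
Under (b) this follows from \eqref{double}, since $Y_1>u+x$ implies $\tau(u+v)=1$ for $v<x$. By monotonicity and $\eps\downarrow0$ we get $\limsup_uP_u(Y_1-u>x)\le P(\Delta\ge x)$. By \eqref{apriori} these probabilities are at most $e^{-x}$. Therefore
\[
\limsup_{u\to\infty}E_ue^{(Y_1-u)/2}\le Ee^{\Delta/2}<1,
\]
where the last inequality holds because $Ee^\Delta\le1$ and $P(\Delta\ne0)>0$. Choose $\rho<1$ and $L>0$ with $E_ye^{(Y_1-y)/2}\le\rho$ for all $y>L$. With $\eta\defined\inf\{t\ge0:Y_t\le L\}$ we obtain
\begin{equation}\label{drift}
P_y(Y_t>x,\ t<\eta)\le\rho^te^{(y-x)/2}.
\end{equation}

\step{Step 2: Loss of memory.}
Let $\Phi_u$ be uniformly bounded with $\Phi_u-\Phi_u\circ\Theta\to0$ in probability. Then, for every event $A$ of positive probability,
\begin{equation}\label{eagleson}
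E[\Phi_u\mid A]-E\Phi_u\to0 .
\end{equation}
Indeed, $E[\Phi_u\Jc_A]=E[\Phi_u\,n^{-1}\sum_{j<n}\Jc_A\circ\Theta^j]+o(1)$ for each $n$, and the average tends to $P(A)$ in $L^1$ by ergodicity.

Fix $s>0$ and $x\ge0$, and put
\[
B_u(s)\defined\{\tau(u)\le se^u,\ Y_{\tau(u)}>u+x\},\qquad H_u(s)\defined P(B_u(s)).
\]
We claim that for all $\delta,N>0$,
\begin{equation}\label{memory}
\limsup_{u\to\infty}\ \sup_{\delta\le y\le u-N}\bigl|P_y(B_u(s))-H_u(s)\bigr|\le\frac{2e^{-N/2}}{1-\rho}.
\end{equation}
By monotonicity we can couple a chain $Y'$ started at $y$ with a chain $Y''$ of law $P(\cdot\mid Y_0<\delta)$ so that $Y''_t\le Y'_t$ for all $t\ge0$. For $r\in\{0,x\}$ let $K_r$ be the number of times $1\le t\le se^u$ with $Y_t>u+r$, and define $K_r'\ge K_r''$ accordingly. If $K_r'=K_r''$ for both values of $r$, the two chains exceed both levels at the same times. Then $B_u(s)$ occurs for both chains or for neither.

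By \eqref{drift}, the part of $K'_r$ collected before $\eta$ has mean at most $e^{-N/2}/(1-\rho)$. The remainder is stochastically smaller than $K_r$ under $P(\cdot\mid Y_0>L)$. So for every integer $m\ge1$,
\begin{align*}
P(K_r'\ne K_r'')&\le E[K_r'\wedge m]-E[K_r''\wedge m]+P(K_r''\ge m)\\
&\le\frac{e^{-N/2}}{1-\rho}+E[K_r\wedge m\mid Y_0>L]-E[K_r\wedge m\mid Y_0<\delta]\\
&\qquad+\frac{s}{m(1-e^{-\delta})}.
\end{align*}
The shift changes $K_r$ and the indicator of $B_u(s)$ with probability at most $2e^{-u}$. By \eqref{eagleson}, the difference of the two conditional expectations tends to $0$, and $P(B_u(s)\mid Y_0<\delta)=H_u(s)+o(1)$. Letting $m\to\infty$ proves \eqref{memory}.

\step{Step 3: (a) implies (c).}
By monotonicity, $P_u(Y_1>u+x)$ lies between the conditional probabilities given $Y_0\in(u-\eps,u]$ and given $Y_0\in(u,u+\eps]$. So (a) implies that $Y_1-u$ converges under $P_u$ in law to $\Delta$ on $[-\infty,\infty)$. Together with \eqref{apriori}, this shows that $Y_1-u\Rightarrow y+\Delta$ under $P_{y_u}$ whenever $y_u-u\to y\in[-\infty,\infty)$. By induction, $\{Y_t-u\}_{t\le n}$ under $P_{u+y}$ converges to $\{S_t\}_{t\le n}$ under $\Pw_y$.

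For all but countably many $y>0$, no $S_t$ has an atom at $0$ or $x$. Fix such a $y$ and apply the Markov property at time $n$. By \eqref{transient} and \eqref{apriori}, $Y_n\in[\delta,u-N]$ with probability close to one if $\delta$ is small and first $n$, then $u$ is large. Shortening the time window by $n$ has no effect in the limit, because $0\le H_u(s)-H_u(s-\eps)\le\eps+e^{-u}$. We use \eqref{memory} and let $u\to\infty$, $n\to\infty$, $N\to\infty$ and $\delta\downarrow0$, in this order. The result is
\begin{equation}\label{split}
P_{u+y}(B_u(s))=\Pw_y(T<\infty,\,S_T>x)+q_0(y)H_u(s)+o(1).
\end{equation}
Write $\bar\nu\defined\nu((x,\infty))$. Integrating against $\pi_+$ and using \eqref{theta} gives
\[
P(B_u(s)\mid Y_0>u)=e^{-x}-\theta\bar\nu+\theta H_u(s)+o(1).
\]
Decomposing according to the last exceedance at or before time $0$, we have for $t\ge1$
\[
P(\tau(u)=t,\,Y_t>u+x)=P(Y_0>u,\ \tau(u)\ge t,\ Y_{\tau(u)}>u+x).
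\]
Sum this over $t\le se^u$. Since $P(Y_{\tau(u)}>u+x\mid Y_0>u)=e^{-x}$, we get
\[
H_u(s)=\int_0^s\bigl(e^{-x}-P(B_u(r)\mid Y_0>u)\bigr)\,dr+o(1)=\theta\int_0^s(\bar\nu-H_u(r))\,dr+o(1).
\]
The functions $H_u$ are monotone and bounded, and each pointwise subsequential limit solves this integral equation without the error term. By Helly's theorem, $H_u(s)\to\bar\nu\,(1-e^{-\theta s})$. For $x=0$ this is the statement about maxima. Inserting it into \eqref{split} for rational $s$ and $x$ shows that, for a.e.\ $y$, the exceedance kernels converge weakly to \eqref{kernel1} with $c=1$.

\step{Step 4: (b) implies (a).}
Let $u>L$, and let $K$ be the number of exceedances of $u$ at the times $0\le t<\eta$. By \eqref{drift}, $E[K\mid Y_0>u]\le2/(1-\rho)$. The shift to the next exceedance preserves $P(\cdot\mid Y_0>u)$ and maps $\{K=j+1\}$ into $\{K=j\}$ for $j\ge1$. So $P(K=j\mid Y_0>u)$ is nonincreasing in $j\geq1$. By Markov's inequality, $K\le4/(1-\rho)$ with conditional probability at least $1/2$. Hence
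\[
P(\eta<\tau(u)\mid Y_0>u)=P(K=1\mid Y_0>u)\ge(1-\rho)/8 .
\]
By \eqref{Kac}, the strong Markov property at $\eta$ and monotonicity,
\[
\frac1s\ge P(\tau(u)>se^u\mid Y_0>u)\ge\frac{1-\rho}8\,P(\tau(u)>se^u\mid Y_0>L).
\]
For $\delta\le y\le u$ we have
\[
P_y(Y_{\tau(u)}>u+N)\le P(\tau(u)>se^u\mid Y_0<\delta)+P_y(\tau(u+N)\le se^u).
\]
By \eqref{eagleson}, the first term is at most $8/((1-\rho)s)+o(1)$. By \eqref{memory} at the threshold $u+N$, the second is at most $se^{-N}+2e^{-N/2}/(1-\rho)+o(1)$, uniformly in $y$. Since $s$ is arbitrary,
\begin{equation}\label{overshoot}
\lim_{N\to\infty}\limsup_{u\to\infty}\sup_{\delta\le y\le u}P_y(Y_{\tau(u)}>u+N)=0 .
\end{equation}
Now let $v<x_0\wedge x_1$. The expression in \eqref{double} with $I=(x_0,\infty)$ and $x=x_1$ exceeds the one in (a) by
\[
e^uP\bigl(Y_0>u+x_0,\ Y_1\le u+v,\ Y_{\tau(u+v)}>u+x_1\bigr).
\]
By \eqref{apriori} and the Markov property at time $1$, this is at most
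\[
e^{-x_0}\Bigl(\delta+o(1)+\sup_{\delta\le y\le u+v}P_y\bigl(Y_{\tau(u+v)}>u+x_1\bigr)\Bigr).
\]
Let $u\to\infty$, $v\to-\infty$ and $\delta\downarrow0$. Then \eqref{double} and \eqref{overshoot} give (a).
\end{proof}

\begin{remark}\label{RemErg}
A stochastically monotone chain is ergodic as soon as $P(Y_0>u\ge Y_1)>0$ for all $u>0$. Indeed, the Ces\`aro limits of $P_y(Y_t>x)$ are monotone invariant functions of $y$, and they are constant if no half-line is invariant. Bivariate extreme value copulas are stochastically monotone \citep{GG}, and the non-comonotone ones satisfy this condition. The associated Markov chains satisfy (a). Hence every $\GP(1,\Pi,1)$ attracts a time series.\remaend
\end{remark}

%--------------------------------------------------------------
\section{Application to ARGP Processes}\label{SecARGP}
%--------------------------------------------------------------

\paragraph{\textit{The Limit of the ARGP Process.}}
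Let $\beta\in(0,1)$, $\gamma\in(0,1]$ and $\phi(y)\defined\log(1+(e^y-1)/\beta)$. With i.i.d.\ innovations $\eps_t\sim\pi_+$ and independent choices among the three cases, consider
\[
Y_t=\begin{cases}
\phi(Y_{t-1})&\text{with probability }\beta\gamma,\\
\min\{\phi(Y_{t-1}),\eps_t\}&\text{with probability }(1-\beta)\gamma,\\
\eps_t&\text{with probability }1-\gamma .
\end{cases}
\]
For $\gamma=1$ this is the ARGP process of \citet{DKRS} on the exponential scale. For $\gamma<1$ it is the Markov form of their modified process, which they use to compute interarrival times. The law $\pi_+$ is invariant. The recursion is monotone, and it is ergodic by Remark~\ref{RemErg}.

Since $\phi(y)-y\to d\defined\log(1/\beta)$, condition (a) of Theorem~\ref{ThmDoA} holds with $\Delta=d$ with probability $\beta\gamma$, and $\Delta=-\infty$ otherwise. The backward step equals $-d$ with probability $\gamma$, and $-\infty$ otherwise. Thus $\hat q_0(z)=1-\gamma\Jc(z>d)$ and $\theta=1-\beta\gamma$; compare \citet{Ferreira} for $\gamma=1$.

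On the GPD scale, put $x_\beta\defined G_{\xi,\sigma}^{-1}(1-\beta)$. With probability $\beta\gamma$ the limit chain moves at once from $x$ to
\[
\beta^{-\xi}x+x_\beta .
\]
Otherwise it waits for an exponential time of rate $1-\beta\gamma$ and restarts with the density
\[
G_{\xi,\sigma}'(x)\,\frac{1-\gamma\,\Jc(x>x_\beta)}{1-\beta\gamma}.
\]

\paragraph{\textit{Consequences for Modeling.}}
The limit has the same four parameters $\xi,\sigma,\beta,\gamma$ as the modified ARGP process, and it keeps its form exactly at every threshold. The sizes of the ARGP process itself do not, because $\phi(y)-y$ is not constant.

Conversely, suppose that a GP chain has deterministic build-up, in the sense that $\Delta$ takes a single finite value $d>0$, with probability $p>0$. The only constraint is $pe^d=Ee^\Delta\le1$. So its sizes are those above, with $\beta=e^{-d}$ and $\gamma=pe^d$. Threshold stability and deterministic build-up therefore lead to exactly the two dependence parameters that \citet{DKRS} introduced on empirical grounds.

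Finally, the memorylessness that they observed cannot be removed by choosing another first-order recursion. By Theorem~\ref{ThmLimit} and Corollary~\ref{CorTimes}, it reappears at high thresholds for every stationary Markov time series whose exceedance kernels have a non-lattice limit with $W^*\not\equiv0$.

%--------------------------------------------------------------
\section{Conclusion}\label{SecConclusion}
%--------------------------------------------------------------

Among ergodic Markov models, the GP chains play the role that the GPD plays among distributions: they are the only threshold-stable laws and the only limits of exceedance kernels. Independent clusters, random walk dynamics within clusters, and the alternative between exponential and power-law interarrival times all follow from threshold stability.

We have not classified the lattice solutions, none of which is ergodic. Domains of attraction were determined only for monotone time series. Non-monotone chains, the domains of attraction for $\alpha<1$, and models with hidden regimes remain open.

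\end{document}
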